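\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\hz}{\hat{z}}

\title[Composition functionals on time scales]{A cone condition for the Euler-Lagrange equations of composition functionals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $H\left(\int_a^b f(t,x^\sigma(t),x^\Delta(t))\Delta t\right)$ over absolutely continuous functions on a compact time scale. Suppose that the vector valued integrand $f$ grows superlinearly inside an open convex cone $K$, and that at the optimal point $H$ strictly decreases in the directions of $-K$. We prove the natural boundary conditions, and the Euler-Lagrange equation off a closed null set. No regularity of $H$ is needed, and no convexity or upper growth bound for $f$. If $H$ is of class $C^1$ with gradient positive on $K$, the condition on $H$ is also necessary for this result to hold on all time scales. If $H$ increases along a ray tangent to a regular level set, the equation can fail on any prescribed perfect set, even on a whole real interval. Under the cone condition we determine exactly which exceptional sets occur for integrands independent of $t$.
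\end{abstract}

\maketitle

\section{Introduction}

Time scales give a common language for differential and difference equations \cite{BP}, and variational problems were brought into this setting in \cite{Bohner,HZ}. Functionals that depend on several integrals, such as products and quotients, were studied on the real line by Castillo, Luce\~no and Pedregal \cite{CLP}. Malinowska and Torres \cite[Theorem~3.2]{MT} obtained the Euler-Lagrange equation and the natural boundary conditions for
\[
H\left(\int_a^b f(t,x^\sigma(t),x^\Delta(t))\Delta t\right),\qquad f=(f_1,\dots,f_n),
\]
on an arbitrary time scale, for $H\in C^1$ and minimizers of class $C^1_{rd}$. Their theorem has been extended to delta-nabla functionals (see \cite{DT}). Once the integrals are treated as state variables one can also use the maximum principles of \cite{SHZ,BT}, and \cite{BT} allows bounded measurable derivatives. All these results presuppose that $x^\Delta$ is bounded, whereas the direct method yields only absolutely continuous minimizers.

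For a single integral on a real interval this difficulty is well understood. By Tonelli's partial regularity theorem and its extensions \cite{BM,CV,CKOPW,Ferriero}, a minimizer of a smooth superlinear problem satisfies the Euler-Lagrange equation off a closed null set. Every closed null set occurs \cite{Davie,Gratwick}, but the set is empty when the integrand does not depend on $t$ \cite{CV,AAB,DMF}. These theorems do not apply to a composition functional. Its minimizer need not minimize the integral of the Lagrangian $\nabla H\cdot f$ that appears in the Euler-Lagrange equation, and we shall see that superlinearity of this Lagrangian is not enough. The aim of this work is to find the condition that is needed.

Section~\ref{sec:prm} collects the background. In Section~\ref{sec:EL} we extend the theorem of \cite{MT} to absolutely continuous minimizers and arbitrary $H$, under a condition that links $f$ and $H$ through a convex cone (Theorem~\ref{thm:main}). We then specialize it to products and quotients (Corollary~\ref{cor:pq}). In Section~\ref{sec:nec} we show that the condition on $H$ is necessary when $H\in C^1$ has gradient positive on the cone (Theorem~\ref{thm:nec}), and that without it the equation may hold on no interval (Theorem~\ref{thm:perfect}). In Section~\ref{sec:aut} we characterize the exceptional sets of autonomous problems that satisfy the cone condition (Theorems~\ref{thm:aut} and~\ref{thm:conv}). In contrast with the real line, these sets can be uncountable.

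\section{Preliminaries}\label{sec:prm}

We refer to \cite{BP} for the calculus on time scales and to \cite[Section~2.1]{BT} for the facts on integration recalled here.

Throughout, $\T\subset\R$ is compact, with $a=\min\T<b=\max\T$. The jump operators are $\sigma(t)=\inf\{s\in\T:s>t\}$ and $\rho(t)=\sup\{s\in\T:s<t\}$, with $\sigma(b)=b$ and $\rho(a)=a$. We put $\mu(t)=\sigma(t)-t$ and $x^\sigma=x\circ\sigma$. A point $t$ is \emph{right-scattered} if $\sigma(t)>t$, \emph{right-dense} if $\sigma(t)=t$, and \emph{left-scattered} if $\rho(t)<t$. A \emph{gap} is a real interval $(t,\sigma(t))$ with $t$ right-scattered. Intervals of time are intersected with $\T$ unless they are called real.

The $\Delta$-measure $|A|$ of a set $A\subset[a,b)$ is its Lebesgue measure plus $\sum_{t\in A}\mu(t)$. The term ``a.e.'' refers to this measure, and $\int_s^t$ is the integral over $[s,t)$. The space $AC$ consists of the functions $x(t)=x(a)+\int_a^t u\,\Delta\tau$ with $u$ integrable. For these $x^\Delta=u$ a.e., and we set
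\[
\|x\|=\max_{\T}|x|+\int_a^b|x^\Delta|\Delta t .
\]
For $p,h\in AC$ one has $\int_s^t(p^\Delta\cdot h^\sigma+p\cdot h^\Delta)\Delta\tau=(p\cdot h)(t)-(p\cdot h)(s)$.

\begin{lemma}[Dubois-Reymond]\label{lem:DR}
Let $g$ be bounded and measurable on $[\alpha,\beta)$. If $\int_\alpha^\beta g\cdot w\,\Delta t=0$ for all continuous $w$ with $\int_\alpha^\beta w\,\Delta t=0$, then $g$ is constant a.e.
\end{lemma}

\begin{proof}
The difference between $g$ and its mean is orthogonal to all continuous functions.
\end{proof}

By a \emph{cone} we always mean a nonempty open convex set $K\subsetneq\R^n$ that is invariant under multiplication by positive numbers.

\begin{lemma}\label{lem:cone}
Let $K$ be a cone.
\begin{itemize}
\item[(i)] If a linear subspace $V$ does not meet $K$, then some $\lambda\in\R^n$ is orthogonal to $V$ and \emph{positive on $K$}, that is, $\lambda\cdot z>0$ for all $z\in K$.
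\item[(ii)] If $|B|>0$ and $g:B\to K$ is integrable, then $\int_B g\,\Delta t\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the separation theorem. If $z=\int_Bg\,\Delta t\notin K$, separation gives $\lambda$ positive on $K$ with $\lambda\cdot z\le0$. This is impossible, since $\lambda\cdot g>0$ on $B$.
\end{proof}

\section{Euler-Lagrange equations}\label{sec:EL}

For a function $g(t,y,v)$ we write $g[x](t)=g(t,x^\sigma(t),x^\Delta(t))$. We consider the problem of minimizing
\begin{equation}\label{vp}
\mathcal{L}[x]=H(\F[x]),\qquad \F[x]=\int_a^b f[x](t)\Delta t\in\R^n,
\end{equation}
over $x\in AC$ with values in $\R^d$. Each of $x(a)$ and $x(b)$ is either prescribed or free. The standing assumptions are:
\begin{itemize}
\item[(i)] $H:\R^n\to\R\cup\{+\infty\}$ is any function;
\item[(ii)] $f:\T\times\R^d\times\R^d\to\R^n$ is measurable in $t$ and of class $C^1$ in $(y,v)$;
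\item[(iii)] $f$, $f_y$ and $f_v$ are bounded on bounded sets.
\end{itemize}
A function $x\in AC$ is \emph{admissible} if it takes the prescribed end values and $f[x]$ is integrable.

\begin{definition}\label{def:min}
An admissible $\tx$ with $\mathcal{L}[\tx]<\infty$ is a \emph{local minimizer} if $\mathcal{L}[\tx]\le\mathcal{L}[x]$ for all admissible $x$ with $\|x-\tx\|+|\F[x]-\F[\tx]|$ sufficiently small. Its \emph{singular set} $S$ is the closed set of points of $\T$ that have no neighborhood on which $\tx$ is Lipschitz.
\end{definition}

Global minimizers and strong local minimizers are included. We write $c=\F[\tx]$ and $u=\tx^\Delta$ from now on.

\begin{definition}
Let $K$ be a cone. We call $f$ \emph{$K$-superlinear} if
\[
\operatorname{dist}\bigl(f(t,y,v),\R^n\setminus K\bigr)/|v|\to\infty\quad\text{as }|v|\to\infty,
\]
uniformly for $t\in\T$ and $y$ in bounded sets. For $n=1$ and $K=(0,\infty)$ we just say \emph{superlinear}. We call $H$ \emph{$K$-monotone at $c$} if $H(c-z)<H(c)$ for all sufficiently small $z\in K$.
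\end{definition}

\begin{theorem}\label{thm:main}
Let $\tx$ be a local minimizer for \eqref{vp}. Suppose that, for some cone $K$, the integrand $f$ is $K$-superlinear and $H$ is $K$-monotone at $c$. Then the following hold.
\begin{itemize}
\item[(a)] The set $S$ has Lebesgue measure zero. It contains no end-point of a gap, and it contains $a$ or $b$ only if the value there is prescribed.
\item[(b)] There are $\lambda\in\R^n$, positive on $K$, and $p:\T\setminus S\to\R^d$ such that
\begin{equation}\label{EL}
p=\sum_{i=1}^n\lambda_if_{iv}[\tx]\ \text{ a.e.},\qquad
p(t)-p(s)=\int_s^t\sum_{i=1}^n\lambda_if_{iy}[\tx]\,\Delta\tau
\end{equation}
whenever $s\le t$ and $[s,t]\cap S=\emptyset$. Moreover,
\begin{equation}\label{nat}
p(a)=0\ \text{ if $x(a)$ is free},\qquad p(b)=0\ \text{ if $x(b)$ is free}.
\end{equation}
\item[(c)] If $H$ is differentiable at $c$, then \eqref{EL} and \eqref{nat} also hold, for some $p$, with $\lambda=\nabla H(c)$.
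\end{itemize}
\end{theorem}

As in the proofs of Tonelli's theorem \cite{CV,CKOPW,Ferriero}, we compare $\tx$ with functions of bounded slope. Here all $n$ integrals must be followed at once. The next two lemmas are stated under the hypotheses of the theorem.

\begin{lemma}\label{lem:comp}
For each $m>0$ there is $M(m)$ with the following property. Let $x_k$ be admissible with $\|x_k-\tx\|\to0$, and let $B_k\subset\{|u|>M(m)\}$ satisfy $|B_k|\to0$ and
\begin{equation}\label{comp}
\Bigl|\F[x_k]-c+\int_{B_k}f[\tx]\Delta t\Bigr|\le m\int_{B_k}|u|\Delta t .
\end{equation}
Then $|B_k|=0$ for all large $k$.
\end{lemma}

\begin{proof}
Choose $M(m)$ so that $f[\tx](t)+m|u(t)|w\in K$ whenever $|u(t)|>M(m)$ and $|w|\le1$. By \eqref{comp},
\[
c-\F[x_k]=\int_{B_k}\bigl(f[\tx]+m|u|w_k\bigr)\Delta t
\]
for some $w_k\in\R^n$ with $|w_k|\le1$. This vector tends to zero, and by Lemma~\ref{lem:cone} it lies in $K$ if $|B_k|>0$. For large $k$ that would give $\mathcal{L}[x_k]<\mathcal{L}[\tx]$, contrary to minimality.
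\end{proof}

\begin{lemma}\label{lem:trunc}
Let $G,B\subset[\alpha,\beta)$ be disjoint measurable sets with $|G|>0$, $|u|\le R$ on $G$ and $|u|\ge1$ on $B$. Suppose that $\delta=\int_B|u|\Delta t\le\min\{1,R|G|\}$, and that
\[
\phi(t)=\sup\{|f_y(t,y,u(t))|:|y-\tx^\sigma(t)|\le2\delta\}
\]
is integrable on $D=[\alpha,\beta)\setminus(B\cup G)$. Then there is an admissible $x$ with $\|x-\tx\|\le4\delta$ and
\[
\Bigl|\F[x]-c+\int_Bf[\tx]\Delta t\Bigr|\le\Bigl(C_R+2\int_D\phi\,\Delta t\Bigr)\delta ,
\]
where $C_R$ depends only on $R$, $f$ and $\tx$. If $[\alpha,\beta]$ contains a free end-point, the same holds with $G=\emptyset$ and $\delta\le1$.
\end{lemma}

\begin{proof}
Let $x(a)=\tx(a)$, and let $x^\Delta$ be $0$ on $B$, $u+|G|^{-1}\int_Bu\,\Delta t$ on $G$, and $u$ elsewhere. Then $x=\tx$ off $(\alpha,\beta)$ and $|x-\tx|\le2\delta$.

On $B$ the function $f[x]$ is bounded by a constant, and $|B|\le\delta$. On $G$ both slopes are at most $2R$ in norm, so $|f[x]-f[\tx]|\le C(2\delta+\delta/|G|)$ with $C$ depending on $R$. On $D$ we have $|f[x]-f[\tx]|\le2\delta\phi$. Integration gives the estimate.

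With a free end-point, take $G=\emptyset$ and let $x$ agree with $\tx$ at the other end of $\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $t_0$ has neighborhoods $[\alpha_k,\beta_k]$ in $\T$ and sets $G_k\subset[\alpha_k,\beta_k)$ of positive measure such that, for a fixed $R\ge1$,
\begin{equation}\label{res}
|u|\le R\ \text{on }G_k,\qquad \int_{\alpha_k}^{\beta_k}|u|\Delta t\le R|G_k|,\qquad |[\alpha_k,\beta_k)\setminus G_k|\to0 .
\end{equation}
Put $m=C_R+1$, $M=\max\{R,M(m)\}$ and $B_k=\{t\in[\alpha_k,\beta_k):|u|>M\}$. Apply Lemma~\ref{lem:trunc}. On the remaining set $D$ we have $|u|\le M$, so $\phi$ is bounded there independently of $k$, and $|D|\to0$. Thus \eqref{comp} holds for large $k$. Lemma~\ref{lem:comp} gives $|B_k|=0$, and therefore $t_0\notin S$. The same argument, with $G_k=\emptyset$ and shrinking intervals, applies to a free end-point that is not isolated.

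Isolated points are not in $S$. If $t_0$ is left-scattered and not isolated, \eqref{res} holds with $\alpha_k=\rho(t_0)$, $\beta_k\downarrow t_0$ and $G_k=\{\rho(t_0)\}$. If $t_0$ is right-scattered and not isolated, take $\alpha_k\uparrow t_0$, $\beta_k=\sigma(t_0)$ and $G_k=\{t_0\}$.

Finally, extend the monotone function $\int_a^t|u|\Delta\tau$ affinely across the gaps. Lebesgue almost every $t_0\in\T$ is a point of differentiability of this function and a limit of points of $\T$ from both sides. For such $t_0$ there are $R\ge1$, $\alpha_k\uparrow t_0$ and $\beta_k\downarrow t_0$ with $\int_{\alpha_k}^{\beta_k}|u|\Delta t\le R(\beta_k-\alpha_k)/2$. The set $G_k=\{t\in[\alpha_k,\beta_k):|u|\le R\}$ has measure at least $(\beta_k-\alpha_k)/2$, so \eqref{res} holds.

(b), (c) Let $\mathcal{H}$ be the space of Lipschitz functions $h:\T\to\R^d$ that vanish near $S$ and at the end-points where $x$ is prescribed. By (a), $\sigma$ is continuous and equal to the identity at the points of $S$. Hence $h^\sigma$ and $h^\Delta$ vanish on an open neighborhood of $S$. Outside that neighborhood $u$ is essentially bounded, by compactness. It follows that $\tx+\varepsilon h$ is admissible and
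\[
\F[\tx+\varepsilon h]=c+\varepsilon\mathcal{A}h+o(\varepsilon),\qquad
\mathcal{A}h=\int_a^b\bigl(f_y[\tx]h^\sigma+f_v[\tx]h^\Delta\bigr)\Delta t .
\]
If $\mathcal{A}h\in K$, then $\mathcal{L}[\tx-\varepsilon h]<\mathcal{L}[\tx]$ for small $\varepsilon>0$. So the subspace $\mathcal{A}\mathcal{H}$ misses $K$, and Lemma~\ref{lem:cone} gives $\lambda$, positive on $K$, with
\begin{equation}\label{first}
\lambda\cdot\mathcal{A}h=0\quad\text{for all }h\in\mathcal{H}.
\end{equation}
If $H$ is differentiable at $c$, the chain rule gives \eqref{first} for $\lambda=\nabla H(c)$ as well.

Put $L=\lambda\cdot f$, and let $[\alpha,\beta]$, $\alpha<\beta$, be disjoint from $S$. Use \eqref{first} for $h$ vanishing off $(\alpha,\beta)$ and integrate by parts. Lemma~\ref{lem:DR} gives a unique constant $p_0$ such that $p(t)=p_0+\int_\alpha^tL_y[\tx]\Delta\tau$ equals $L_v[\tx]$ a.e. on $[\alpha,\beta)$. By (a), such intervals cover $\T\setminus S$. The union of two that meet is again such an interval, so these functions $p$ agree. This proves \eqref{EL}.

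If $x(a)$ is free, choose $\beta>a$ with $[a,\beta]\cap S=\emptyset$, and take $h(t)=\xi\max\{\beta-t,0\}$ with $\xi\in\R^d$. Then \eqref{first} reads $p(a)\cdot h(a)=0$, so $p(a)=0$. The point $b$ is treated in the same way.
\end{proof}

\begin{remark}\label{rem:MT}
If $\tx$ is Lipschitz, then $S=\emptyset$ and the proof of (c) uses no cone. It needs only minimality along $\tx+\varepsilon h$ with $h\in C^1_{rd}$. For rd-continuous data satisfying (iii) we thus recover \cite[Theorem~3.2]{MT}, whose condition at $b$ is our $p(b)=0$ written as $p(\rho(b))+\int_{\rho(b)}^bL_y[\tx]\Delta t=0$. Note also that (b) gives a nonzero multiplier even if $\nabla H(c)=0$, when the equation of \cite{MT} is void.
\end{remark}

Different cones give different sufficient conditions.

\begin{corollary}\label{cor:cases}
Let $\tx$ be a local minimizer. Theorem~\ref{thm:main} applies in each of the following cases.
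\begin{itemize}
\item[(i)] $H$ is differentiable at $c$, $L=\nabla H(c)\cdot f$ is superlinear, and $|f|\le C(1+|L|)$.
\item[(ii)] $H$ is $C^1$ near $c$, $L=\nabla H(c)\cdot f$ is superlinear, and $H(c+z)\le H(c)$ for all small $z$ orthogonal to $\nabla H(c)$.
\item[(iii)] Every $f_i$ is superlinear, and $H(c-z)<H(c)$ for all small $z$ with positive components.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) and (ii) put $\lambda=\nabla H(c)$, which is nonzero because $L$ is superlinear.

For (i) take $K=\{z:\lambda\cdot z>|z|/(4C)\}$. For large $|v|$ we have $|f|\le2CL$, so $\lambda\cdot f-|f|/(4C)\ge L/2$ and $f$ is $K$-superlinear. Differentiability gives $K$-monotonicity.

For (ii) take $K=\{z:\lambda\cdot z>0\}$, and note that near $c$ the function $H$ is strictly increasing in the direction $\lambda$. For (iii) take $K=(0,\infty)^n$.
\end{proof}

\begin{example}
With superlinear $f_i$, case (iii) covers $H(z)=\max_iz_i$. It also covers the minimization of $\F_1$ under the constraints $\F_i\le k_i$, $i\ge2$: put $H(z)=z_1$ where they hold and $H(z)=+\infty$ elsewhere. One multiplier $\lambda\ne0$, with nonnegative components, serves on all of $\T\setminus S$.
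\end{example}

\begin{corollary}\label{cor:pq}
Let $n=2$ and let $\tx$ be a local minimizer. Parts (a) and (c) of Theorem~\ref{thm:main} hold
\begin{itemize}
\item[(i)] for the product $\F_1\F_2$, if $c_1c_2\ge0$ and $c_2f_1+c_1f_2$ is superlinear;
\item[(ii)] for the quotient $\F_1/\F_2$, if $c_2>0$ and $f_1-(c_1/c_2)f_2$ is superlinear.
\end{itemize}
\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:cases}(ii). For the product, the vectors orthogonal to $\nabla H(c)$ are $z=s(c_1,-c_2)$, and $H(c+z)=c_1c_2(1-s^2)$. For the quotient they are $z=sc$, and $H(c+z)=H(c)$.
\end{proof}

\section{Necessity of the cone condition}\label{sec:nec}

In this section $d=1$. We first show that, for $H\in C^1$, no weaker condition can replace $K$-monotonicity.

\begin{theorem}\label{thm:nec}
Let $H$ be $C^1$ near a point $c$, and let $\nabla H(c)$ be positive on a cone $K$. The following are equivalent.
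\begin{itemize}
\item[(i)] $H$ is $K$-monotone at $c$.
\item[(ii)] The conclusions of Theorem~\ref{thm:main} hold for every time scale, all end-point conditions, every $K$-superlinear $f$ and every local minimizer with $\F[\tx]=c$.
\end{itemize}
If (i) fails, there is a counterexample on $\T=\{-2^{-k}:k\ge0\}\cup\{0\}$, with $x(0)$ free, in which $0\in S$ and $\lambda\cdot f_v[\tx]$ is a positive constant on $\T\setminus\{0\}$ for every $\lambda$ positive on $K$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (i) implies (ii). Suppose that (i) fails. Fix a unit vector $\nu\in K$ and $\varepsilon\in(0,1/2]$ such that $H$ is $C^1$, with $\nabla H\cdot\nu>0$, on the ball of radius $4\varepsilon$ about $c$. There are arbitrarily small $z\in K$ with $H(c-z)\ge H(c)$. Since $K$ is open, we can choose $z_j\in K$ and $r_j>0$, $j\ge1$, with
\[
H(c-z_j-r_j\nu)\ge H(c),\qquad z_j-z_{j+1}\in K,\qquad |z_j|+r_j\le2^{-j-1}\varepsilon .
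\]

Let $t_k=-2^{-k}$ and $\mu_k=2^{-k-1}$. Define $\tx$ by $\tx(-1)=0$ and $\tx^\Delta(t_k)=k$, and prescribe $x(-1)=0$. Put
\[
\ell_k=(k+2)^2+2,\qquad \eta_k=2\mu_k+\sum_{i\ge k}\mu_i\ell_i .
\]
As $\eta_k\downarrow0$, there are $k_0<k_1<\cdots$ with $\eta_{k_{j-1}}\le r_j$.

At time $t_k$ we use the coordinates $Y=(y-\tx(t_{k+1}))/\mu_k$ and $V=v-k$. Let $Q$ be the square $|Y|,|V|\le1$. Choose smooth functions $\chi_1,\chi_2$ of $(Y,V)$ with values between $0$ and $1$, as follows. The function $\chi_1$ vanishes near the origin and for $V\le-6$, and equals $1$ on $\{V\ge-5\}\setminus Q$. The function $\chi_2$ equals $1$ on $Q$ and vanishes off $2Q$. With $C=1+\sum_k\mu_k\ell_k$, set $\ell(0,y,v)=v^2$ and
\begin{gather*}
\ell(t_k,y,v)=v^2+C\chi_1/\mu_k+\chi_2\,(\ell_k+V-v^2),\\
f=\ell\nu+\sum_{j\ge1}1_{\{t=t_{k_j}\}}\,\chi_2\,\frac{z_j-z_{j+1}}{\mu_{k_j}}+f_0 ,
\end{gather*}
where the constant vector $f_0$ is chosen so that $\F[\tx]=c$.

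For bounded $v$ we have $f=v^2\nu+f_0$ at all but finitely many times, so the standing assumptions hold. Since $\ell\ge v^2$ and the sum lies in $\overline K$, the integrand $f$ is $K$-superlinear. Also $\ell[\tx](t_k)=\ell_k$, $f_v[\tx](t_k)=\nu$ and $0\in S$. It remains to prove that $\tx$ is a local minimizer.

Let $x=\tx+h$ be admissible, with $\|h\|<\mu_{k_0}$ and $|\F[x]-c|<\varepsilon$. Then $\F[x]-c=\tau\nu-w$, where $\tau=\int_a^b(\ell[x]-\ell[\tx])\Delta t$ and $w$ comes from the sum over $j$. We have $|w|\le\varepsilon$, so $|\tau|<2\varepsilon\le1$. By the choice of $C$, $\chi_1<1$ at every step of $x$. Thus every step is either \emph{locked}, meaning $(Y,V)\in Q$, or \emph{slow}, meaning $V<-5$. At a locked step $\ell[x]-\ell[\tx]\ge h^\Delta$.

If all steps are locked, then $w=0$ and $h(0)=0$. Hence $\tau\ge0$ and $\mathcal{L}[x]\ge H(c)$.

Otherwise let $k$ be the first slow step. Then $k>k_0$ and $|h(t_k)|\le2\mu_k$. Since $V\le1$ at every step,
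\[
h(t_{i+1})<2\mu_k-5\mu_k+\mu_k=-2\mu_k\qquad(i\ge k).
\]
So all later steps are slow. It follows that $w=z_j$, where $k_{j-1}<k\le k_j$, and that $\tau\ge-\eta_k\ge-r_j$. Therefore $\mathcal{L}[x]\ge H(c-z_j-r_j\nu)\ge H(c)$.
\end{proof}

When $H$ increases along a tangent ray the failure is much larger. It occurs for the Lagrangian $v^2$, with $f$ growing only slightly faster.

\begin{theorem}\label{thm:perfect}
Let $H$ be $C^1$ near $c$, with $\lambda=\nabla H(c)\neq0$. Let $\lambda\cdot\nu=1$ and $\lambda\cdot e=0$, and suppose that $H(c+se)>H(c)$ for all small $s>0$. Let $E\subset\T$ be a nonempty perfect set, and let $\Theta:\R\to(0,\infty)$ satisfy $\Theta(v)/v^2\to\infty$ as $|v|\to\infty$.

Then there are $g\in C^\infty(\R^3)$ with $0\le g\le\Theta(v)$, and $f_0\in\R^n$, such that for
\[
f=v^2\nu-g(t,y,v)e+f_0
\]
problem \eqref{vp} with free end-points has a local minimizer $\tx$ with $\F[\tx]=c$ and $S=E$. The Euler-Lagrange equation for $\lambda\cdot f$ says that $\tx^\Delta$ is constant, so it fails in every neighborhood of every point of $E$.
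\end{theorem}

\begin{proof}
Choose $s_0\in(0,1]$ so that $H(c+se)>H(c)$ for $0<s\le s_0$, and so that $H(c+se+\tau\nu)$ is continuous, and increasing in $\tau$, for $0\le s\le s_0$ and $|\tau|\le s_0$. Put $R_j=8^{-j}s_0$. By compactness there are numbers $\omega_j\in(0,s_0]$, $\omega_j\downarrow0$, with
\begin{equation}\label{omega}
H(c+se-\omega_j\nu)\ge H(c)\qquad(R_j\le s\le s_0).
\end{equation}
Put $\varepsilon_j=8^{-j}\sqrt{\omega_{j+1}/2}$, and let $q_1,q_2,\dots$ be dense in $E$.

We construct finite sets $P_j\subset E$ with at most $4^j$ points, starting from $P_1=\{q_1\}$. To each $q\in P_j$ we attach an interval and a height, called a \emph{spike of generation $j$}. Let $\Sigma_j$ be the sum of the heights of all earlier generations, and choose $\delta_j\in(0,1/j]$ with $4\delta_j\Sigma_j\le\omega_{j+1}/2$. For $q\in P_j$ choose $\alpha<\beta$ in $E$, within distance $\delta_j^2/16$ of $q$, with $\alpha$ right-dense. This is possible because every neighborhood of $q$ contains uncountably many points of $E$. We take $\beta-\alpha$ so small that the height $\kappa=\varepsilon_j/\sqrt{\beta-\alpha}$ satisfies
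\[
\kappa\ge j,\qquad \Theta(v)\ge8v^2/\varepsilon_j^2\quad\text{for }v\ge\kappa/2 .
\]
Let $P_{j+1}$ consist of $P_j$, the point $q_{j+1}$ and all these end-points.

Let $u$ be the sum of $\kappa1_{[\alpha,\beta)}$ over all spikes, and let $\tx(t)=\int_a^tu\,\Delta\tau$. A spike of generation $i$ has $L^2$ norm $\varepsilon_i$. Hence the generations $i\ge j-1$ together have norm at most $\sqrt{\omega_j/2}$, and in particular $\|u\|_{L^2}\le1$. Every $q_j$ is singular, while a point outside $E$ has a neighborhood that meets only finitely many spikes. Thus $S=E$.

Take smooth $\chi,\chi_0$ with values between $0$ and $1$, such that $\chi(r)=1$ for $|r|\le1/4$, $\chi(r)=0$ for $|r|\ge1/2$, $\chi_0(r)=0$ for $r\le1/2$ and $\chi_0(r)=1$ for $r\ge1$. Since $\alpha$ is right-dense, each spike carries a smooth function $\zeta$, supported in the real interval $(\alpha,\beta)$, with $0\le\zeta\le2R_j/(\beta-\alpha)$ and $\int_a^b\zeta\,\Delta t=R_j$. Let $g$ be the sum over all spikes of
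\[
\zeta(t)\,\chi\bigl((y-\tx(q))/\delta_j\bigr)\,\chi_0(v/\kappa).
\]
The sum is locally finite, so $g$ is smooth. A term of generation $j$ vanishes for $v\le\kappa/2$, and otherwise it is at most $8R_jv^2/\varepsilon_j^2\le8^{-j}\Theta(v)$. Hence $g\le\Theta$. Choose $f_0$ so that $\F[\tx]=c$.

If $\|x^\Delta\|_{L^2}\le1$, then by the Cauchy-Schwarz inequality
\begin{equation}\label{hold}
|x^\sigma-x(q)|\le\delta_j/4\quad\text{on the spike of generation $j$ attached to }q .
\end{equation}
In particular $g[\tx]=\sum\zeta$. So every admissible $x=\tx+h$ satisfies $\F[x]=c+se+\tau\nu$, with
\[
s=\int_a^b(g[\tx]-g[x])\Delta t\in[0,s_0],\qquad \tau=\int_a^b\bigl(2uh^\Delta+(h^\Delta)^2\bigr)\Delta t .
\]
Let $\F[x]$ be so close to $c$ that $|\tau|\le s_0$. If $\tau\ge0$, then $\mathcal{L}[x]\ge H(c+se)\ge H(c)$.

Suppose that $\tau<0$, so that \eqref{hold} applies to $x$. Call $j$ \emph{bad} if $|h(q)|>\delta_j$ for some $q\in P_j$. Assume that no index below $j$ is bad. Write $u=u_1+u_2$, where $u_1$ contains the generations up to $j-2$. The end-points of these spikes lie in $P_{j-1}$, so $2|\int_a^bu_1h^\Delta\Delta t|\le\omega_j/2$ by the choice of $\delta_{j-1}$. (For $j\le2$ we have $u_1=0$.) Since $2u_2h^\Delta+(h^\Delta)^2\ge-u_2^2$, we obtain $\tau\ge-\omega_j$.

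As $\tau<0$ and $\omega_j\to0$, there is a first bad index $j$, and $\tau\ge-\omega_j$. By \eqref{hold}, one term of generation $j$ vanishes identically along $x$, so $s\ge R_j$. Now \eqref{omega} gives $\mathcal{L}[x]\ge H(c)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:perfect} shows that the linear bound on $|f|$ in Corollary~\ref{cor:cases}(i) cannot be replaced by any superlinear function of $|L|$. Without that bound, the curvature of the level set matters. Let $H\in C^2$, and restrict its Hessian at $c$ to the hyperplane orthogonal to $\nabla H(c)\ne0$. If the restriction is negative definite, then $H$ satisfies the condition of Corollary~\ref{cor:cases}(ii). If it has a positive direction, then Theorem~\ref{thm:perfect} applies.
\end{remark}

\begin{example}
Let $\T=E$ be the real interval $[0,1]$, and take $H(z)=z_1z_2$, $c=(1,-1)$, $e=(1,1)$ and $\nu=(0,1)$. Then $H(c+se+\tau\nu)=(1+s)(s-1+\tau)$ is increasing for all $\tau\in\R$, so the restriction $|\tau|\le s_0$ in the last proof is not needed. We obtain a product of two integrals with smooth integrands that has a \emph{global} minimizer which is Lipschitz on no interval, although its Euler-Lagrange equation is $x''=0$. Thus the sign condition in Corollary~\ref{cor:pq}(i) cannot be dropped.
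\end{example}

\section{Autonomous problems}\label{sec:aut}

We now suppose that $f$ does not depend on $t$. Let $\T^*$ be the set of points of $\T$ that are not end-points of gaps and lie in no nondegenerate real interval contained in $\T$. Gaps accumulate at each $t\in\T^*$ from the left if $t>a$, and from the right if $t<b$.

\begin{theorem}\label{thm:aut}
Let $f$ be independent of $t$, and let $\tx$ be a local minimizer for \eqref{vp}.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, $S$ is a closed Lebesgue null set contained in $\T^*$.
\item[(b)] If $\T$ is a real interval, $H$ is differentiable at $c$ and $\nabla H(c)\cdot f$ is superlinear, then $S=\emptyset$, and \eqref{EL} and \eqref{nat} hold with $\lambda=\nabla H(c)$. No cone condition is needed here.
\end{itemize}
\end{theorem}

\begin{proof}
We use a change of time, as in \cite{AAB,DMF}. Let $I=[\alpha,\beta]$ be a nondegenerate real interval contained in $\T$. Choose $R\ge1$ so that $G=\{t\in(\alpha,\beta):|u|\le R\}$ has positive measure. Let $B\subset(\alpha,\beta)\setminus G$ satisfy $\delta=\int_B|u|\,dt\le|G|/2$. Define $\xi$ by $\xi(\alpha)=\alpha$ and
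\[
\xi'=|u|\ \text{on }B,\qquad \xi'=1-\frac1{|G|}\int_B(|u|-1)\,dt\ \text{on }G,\qquad \xi'=1\ \text{elsewhere}.
\]
Then $\xi$ is a homeomorphism of $I$ with Lipschitz inverse $\chi$. Put $x=\tx\circ\chi$ on $I$ and $x=\tx$ elsewhere. Since $\int_If(x,x')\,dt=\int_If(\tx,u/\xi')\xi'\,dt$, the function $x$ is admissible and
\begin{equation}\label{rep}
\Bigl|\F[x]-c+\int_Bf[\tx]\,dt\Bigr|\le m\delta ,
\end{equation}
with $m$ independent of $B$. The map $w\mapsto(w\circ\chi)\chi'$ is an isometry of $L^1(I)$, and $\|\chi'-1\|_{L^1}\le2\delta$. Approximating $u$ by continuous functions, we see that $\|x-\tx\|\to0$ as $\delta\to0$.

(a) Lemma~\ref{lem:comp}, with $B_k=\{t\in(\alpha,\beta):|u|>k\}$, shows that $\tx$ is Lipschitz on $I$. If $\alpha$ is a limit of points of $\T$ from the left, then \eqref{res} holds with $\alpha_k\uparrow\alpha$, $\beta_k=\beta$ and $G_k=[\alpha,\beta)$, up to a null set. Otherwise $\alpha=a$ or $\alpha$ is left-scattered. In all cases $\alpha\notin S$, and likewise $\beta\notin S$. Together with Theorem~\ref{thm:main}(a), this proves (a).

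(b) Suppose that $u$ is not essentially bounded. Choose $M\ge R$ so that $\lambda\cdot f[\tx]\ge(m|\lambda|+1)|u|$ where $|u|>M$. Choose $M'$ so that $\{M<|u|\le M'\}$ has positive measure. For small subsets $B$ of this set, \eqref{rep} gives $|\F[x]-c|=O(\delta)$ and $\lambda\cdot(\F[x]-c)\le-\delta$. This contradicts minimality. So $S=\emptyset$, and Remark~\ref{rem:MT} applies.
\end{proof}

There is no further restriction on $S$, even for $n=d=1$ and smooth strictly convex integrands.

\begin{theorem}\label{thm:conv}
Let $E$ be a nonempty closed Lebesgue null set contained in $\T^*$. Let $\theta\in C^\infty(\R)$ be nonnegative and superlinear, with $\theta''>0$. Then there is $W\in C^\infty(\R^2)$, with $W,W_v,W_{vv}\ge0$, such that the problem
\begin{equation}\label{ap}
\text{minimize}\quad J_W[x]=\int_a^b\bigl(\theta(x^\Delta)+W(x^\sigma,x^\Delta)\bigr)\Delta t,\qquad x(a)=2a,\quad x(b)=2b,
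\end{equation}
has global minimizers, and each of them has singular set $E$. The function $p$ in \eqref{EL} is unbounded near every point of $E$.
\end{theorem}

Davie \cite{Davie} and Gratwick \cite{Gratwick} prescribe singular sets on the real line by adding successive penalties that depend on $t$. We keep the idea of successive penalties, but ours cannot depend on $t$. They act on the points at which the trajectory lands after crossing a gap.

Fix a smooth convex $\varphi$ with $\varphi(s)=0$ for $s\le0$, $\varphi(s)>0$ for $s>0$ and $\varphi(s)=s-1$ for $s\ge2$. A \emph{penalty} is a finite sum $\sum_iC_i(y)\varphi(v-r_i)$ with lower semicontinuous coefficients $C_i:\R\to[0,\infty]$, where $\infty\cdot0=0$. It is \emph{smooth} if the $C_i$ are finite and smooth. Every penalty is an increasing limit of smooth ones.

Let $\Lambda$ be an increasing limit of smooth penalties. We regard $J_\Lambda$ as a function on $C(\T)$, equal to $+\infty$ unless $x\in AC$ has the end values in \eqref{ap}. Its sublevel sets are compact. Indeed, by superlinearity of $\theta$, a sequence in such a set has a uniformly convergent subsequence whose derivatives converge weakly in $L^1$. Along it $\int\theta(x^\Delta)\Delta t$ is lower semicontinuous. So is the integral of a smooth penalty, because the coefficients converge uniformly and $\varphi$ is convex with linear growth. Lower semicontinuity passes to increasing limits.

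Compactness and lower semicontinuity give three facts. In them $O\subset C(\T)$ is open, and the statements about $O$ assume $\min J_\Lambda<\infty$.
\begin{itemize}
\item[(F1)] If $O$ contains all minimizers of $J_\Lambda$, it contains $\{J_\Lambda\le\min J_\Lambda+\eta\}$ for some $\eta>0$.
\item[(F2)] If $\Lambda_k\uparrow\Lambda$, then $\min J_{\Lambda_k}\uparrow\min J_\Lambda$. If $O$ contains all minimizers of $J_\Lambda$, it contains those of $J_{\Lambda_k}$ for large $k$.
\item[(F3)] Let $\Lambda'$ be a penalty with bounded coefficients, and let $Q[x]=\int_a^b\Lambda'[x]\Delta t$. Suppose that $O$ contains every function that minimizes $Q$ among the minimizers of $J_\Lambda$. Then $O$ contains all minimizers of $J_{\Lambda+s\Lambda'}$ for small $s>0$.
\end{itemize}
For (F3), let $x_s$ minimize $J_{\Lambda+s\Lambda'}$ and let $x$ minimize $J_\Lambda$. Then $Q[x_s]\le Q[x]$ and $J_\Lambda[x_s]\le\min J_\Lambda+sQ[x]$, and we pass to cluster points.

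\begin{definition}
A \emph{cell} is an interval $I=[\alpha,\beta]$, $\alpha<\beta$, that meets $E$, where $\alpha$ is right-scattered or equal to $a$, and $\beta$ is right-scattered or equal to $b$. It comes with two points $\gamma<\gamma'$. If $\alpha=a$, then $\gamma=a$; otherwise $\gamma=\sigma(\alpha)$. If $\beta=b$, then $\gamma'=b$; otherwise $\gamma'\le\beta$ is a chosen left-scattered point with $\rho(\gamma')>\max(E\cap I)$, which exists because $E\subset\T^*$. We call $\gamma$ \emph{marked} if $\alpha\neq a$, and $\gamma'$ \emph{marked} if $\beta\ne b$. A gap that ends at a marked point is a \emph{marked gap}.

A \emph{stage of level $N$} consists of a smooth penalty $W$, an open set $O$ containing all minimizers of $J_W$, a number $\delta>0$, and $m$ disjoint cells that cover $E$. Each cell $I$ carries an affine function $\zeta_I$ of slope $N$ and an open real interval $Y_I$, its \emph{window}. We require that:
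\begin{itemize}
\item[(S1)] the windows are disjoint, and $W$ is independent of $y$ on each of them;
\item[(S2)] for $x\in O$ and $t\in[a,b)$, we have $x^\sigma(t)\in Y_I$ if and only if $t\in[\alpha,\beta)$;
\item[(S3)] $|x-\zeta_I|<\delta$ on $I$ for all $x\in O$;
\item[(S4)] all cells and marked gaps are longer than $20m\delta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:step}
Given a stage of level $N\ge2$ and $\eta>0$, there is a stage of level $N+1$, with penalty $W+\Lambda$, that has the following properties. The smooth penalty $\Lambda$ vanishes for $v\le N-3$ and for $y$ outside the old windows. The new windows lie in the old ones, the new cells are shorter than $\eta$, and $\min J_{W+\Lambda}\le\min J_W+\eta$.
\end{lemma}

\begin{proof}
By (F1) we may assume that $\{J_W\le\min J_W+\eta\}\subset O$. Put $A=\eta/(9(b-a))$ and $\psi(v)=\varphi(v-N+3)$. Then $\psi(v)\ge v-N+2$, with equality for $v\ge N-1$.

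\emph{Step 1: a comparison function.} Let $z$ minimize $J_W$. Since $O$ is open, (S1), (S2) and strict convexity show that $z$ is affine on each cell. By (S3) and (S4), its slope there differs from $N$ by less than $1/2$.

The set $E$ is compact and null, and gaps accumulate at its points. We can therefore cover it by finitely many new cells of arbitrarily small total length $\varepsilon$, and we merge those that meet. We take each new cell inside the part $[\gamma,\rho(\gamma')]$ of an old cell, or inside $[\gamma,b]$ if $\beta=b$.

Let $\hz=z$ off the old cells and at their end-points. Inside an old cell $I$, let $\hz$ have slope $N+1$ on the new cells and a constant slope $w=w_I$ on the rest. As $\varepsilon\to0$, the function $\hz$ tends to $z$ uniformly and $w$ tends to the slope of $z$. So for small $\varepsilon$ we have $\hz\in O$ and $|w-N|<1/2$, and $J_W[\hz]\to\min J_W$.

The new cells split $[\alpha,\beta)$ into consecutive pieces $[s_{i-1},s_i)$, $1\le i\le l$. On the $i$th piece $\hz$ has slope $v_i$, equal to $N+1$ (a \emph{fast} piece) or to $w$ (a \emph{slow} piece). The points $s_1,\dots,s_{l-1}$ are right-scattered. Let $X_i$ be the real interval $[\hz(\sigma(s_{i-1})),\hz(s_i)]$, and let $X_i^r$ be its closed $r$-neighborhood. Choose $r\in(0,\delta]$ so that $3r<\mu(s_i)$ for $0<i<l$ and all $X_i^r$ lie in $Y_I$. The latter is possible because $\hz$ plus a small constant is still in $O$. The sets $X_i^r$ are disjoint. The values of $\hz$ at marked points, which we call \emph{marked values}, lie in slow $X_i$.

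\emph{Step 2: a penalty with infinite coefficients.} For $y\in Y_I$ put $\ell(v)=\theta(v)+W(y,v)+A\psi(v)$. Fix $\kappa$, independent of $\varepsilon$, such that $\kappa>2|\ell'(N+1)|+\ell(v)$ for all cells and all $v$ with $|v-N|\le1/2$. Set
\[
P=\tfrac13\bigl(\ell(w)+\kappa(N+1-w)-\ell(N+1)\bigr),\qquad e_0=\ell(w)-\kappa w<0 .
\]
By convexity $P\ge0$. Also $P\le\ell(w)/3+\kappa/2$, so $P<\kappa$ and $\ell'(N+1)+P<\kappa$.

Let $\Lambda_0=0$ for $y$ outside the windows. For $y\in Y_I$ let
\[
\Lambda_0(y,v)=\Pi(y)\psi(v)+\infty\cdot\varphi(v-V(y)).
\]
Here $V=N+1$ on the fast $X_i^r$, and $V=w$ elsewhere. The coefficient $\Pi$ is $0$ at the marked values, $A$ at the other points of the slow $X_i^r$, $A+P$ on the fast $X_i^r$, and $\infty$ on the rest of $Y_I$. This is a penalty: $\Pi$ is lower semicontinuous, and the last term is a sum of $\varphi(v-N-1)$ and $\varphi(v-w)$ with coefficients that equal $\infty$ on open sets and vanish elsewhere.

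Put $\Phi=\theta+W+\Lambda_0$. The functions $\ell(v)-\kappa v$ and $\ell(v)+P\psi(v)-\kappa v$ are strictly decreasing for $v\le N+1$. They take the value $e_0$ at $w$ and at $N+1$, respectively. Hence, for unmarked $y\in Y_I$,
\begin{equation}\label{cal}
\Phi(y,v)-\kappa v\ge e_0,
\end{equation}
with equality exactly when $y\in X_i^r$ and $v=v_i$ for some $i$. For marked $y$, the function $\Phi(y,v)-\kappa v$ has its only minimum at $v=w$.

Now fix $\varepsilon<\eta$ so small that
\begin{equation}\label{eps}
J_W[\hz]-\min J_W+3\kappa\varepsilon<\min\{A\delta,\eta/3\}.
\end{equation}
Since $\int_a^b\Lambda_0[\hz]\Delta t\le3A(b-a)+3\kappa\varepsilon$, we get $\min J_{W+\Lambda_0}<\min J_W+2\eta/3$. In Steps 3--5, $x$ is a minimizer of $J_{W+\Lambda_0}$. It belongs to $O$.

\emph{Step 3: $x=\hz$ at $\gamma$ and $\gamma'$.} Only marked points need an argument. By (S3), for $s\le t$ in a cell,
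\begin{equation}\label{psi}
\int_s^t\psi(x^\Delta)\Delta\tau\ge2(t-s)-2\delta,\qquad \int_s^t\psi(\hz^\Delta)\Delta\tau\le2(t-s)+2\delta .
\end{equation}
Removing the marked gaps from the cells leaves at most $2m$ intervals. Let $T_0$ be their total length. Then
\[
\int_a^b\Lambda_0[\hz]\Delta t\le A(2T_0+4m\delta)+3\kappa\varepsilon .
\]
Suppose that $x^\sigma(t)=\hz(t^*)$ with $t^*$ marked. By (S2) and (S3), $|\sigma(t)-t^*|<\delta$. By (S4),
\begin{equation}\label{land}
t=\rho(t^*)\qquad\text{or}\qquad t^*\le t\le\sigma(t)<t^*+\delta .
\end{equation}
So, after each of the remaining intervals is shortened on the left by at most $\delta$, we have $\Pi(x^\sigma)\ge A$ a.e. on it. By \eqref{psi}, these intervals contribute at least $A(2T_0-8m\delta)$ to $\int_a^b\Lambda_0[x]\Delta t$.

If $x(t^*)\ne\hz(t^*)$ at a marked point, then $x(t^*)$ is not a marked value, by \eqref{land}. The gap ending at $t^*$ then contributes a further amount of at least $38mA\delta$. With \eqref{eps} this gives $J_{W+\Lambda_0}[x]>J_{W+\Lambda_0}[\hz]$, a contradiction.

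\emph{Step 4: the slopes of $x$.} By Step 3 we may replace $x$ by $\hz$ on $[\gamma,\gamma']$. Therefore
\begin{equation}\label{cmp}
\int_\gamma^{\gamma'}\bigl(\Phi[x]-\kappa x^\Delta\bigr)\Delta t\le\int_\gamma^{\gamma'}\bigl(\Phi[\hz]-\kappa\hz^\Delta\bigr)\Delta t .
\end{equation}
Let $t_1<\gamma'$ be the last point of $[\gamma,\gamma']$ with $x(t_1)=x(\gamma)$. Over $[\gamma,t_1)$ the left integral is nonnegative, because $\Phi\ge0$, while the right one equals $e_0(t_1-\gamma)$.

By \eqref{land} and the choice of $t_1$, for a.e. $t\in[t_1,\gamma')$ the value $x^\sigma(t)$ is marked only when $\gamma'$ is marked and $t=\rho(\gamma')$. At that point $x^\sigma=\hz^\sigma$. So by Step 2 the left integrand is at least the right one a.e. on $[t_1,\gamma')$. Since $e_0<0$, \eqref{cmp} forces $t_1=\gamma$ and equality of the integrands. Thus
\begin{equation}\label{exact}
\text{for a.e. $t\in[\gamma,\gamma')$ there is $i$ with $x^\sigma(t)\in X_i^r$ and $x^\Delta(t)=v_i$.}
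\end{equation}

\emph{Step 5: selection of $\hz$.} Condition \eqref{exact} need not determine $x$, since a long gap may allow $x$ to jump ahead. Take $\Gamma>\max\{1,6(b-a)/r\}$. Let $q(y)$ equal $1-\Gamma^{-i}$ on $X_i^r$, $1$ on the rest of the windows, and $0$ elsewhere. Then $q\psi$ is a penalty. Put $Q[x]=\int_a^bq(x^\sigma)\psi(x^\Delta)\Delta t$.

Suppose that $x$ differs from $\hz$ somewhere on $[\gamma,\gamma']$. Let $\tau<\gamma'$ be the last point such that $x=\hz$ on $[\gamma,\tau]$, and let $\tau\in[s_{i-1},s_i)$. If $\tau$ were right-dense, then $x(\tau)\in X_i$, and by continuity and \eqref{exact} the two functions would agree beyond $\tau$. So $\tau$ is right-scattered, and $x(\sigma(\tau))\in X_j^r$ with $j\ne i$. All slopes exceed $1$, so
\[
x(\sigma(\tau))\ge\hz(s_{i-1})+\mu(s_{i-1}),
\]
which excludes $j<i$. Hence $j>i$ and $x(\sigma(\tau))>\hz(\sigma(\tau))+r$. The slopes differ by less than $2$, so $\mu(\tau)>r/2$.

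Since $x$ is increasing, $x^\sigma$ lies in sets $X_j^r$ with $j>i$ a.e. on $[\tau,\gamma')$. On the range of the slopes, $\psi$ is affine with values between $1$ and $3$. In particular $\int_\tau^{\gamma'}\psi(x^\Delta)\Delta t=\int_\tau^{\gamma'}\psi(\hz^\Delta)\Delta t$. Replacing $x$ by $\hz$ on $[\gamma,\gamma']$ therefore lowers $Q$ by at least
\[
\Gamma^{-i}\mu(\tau)-3(b-a)\Gamma^{-i-1}>0 .
\]
By Step 4 this replacement does not change $J_{W+\Lambda_0}$. So every function that minimizes $Q$ among the minimizers of $J_{W+\Lambda_0}$ equals $\hz$ on each $[\gamma,\gamma']$.

\emph{Step 6: the new stage.} The new cells correspond to the fast pieces. Give each of them the affine function $\hz$ and, as its window, the open $r/2$-neighborhood of its $X_i$. Choose the marked points of the new cells, and then $\delta'<r/2$ satisfying (S4) for them. Put
\[
O'=\{x\in O:|x-\hz|<\delta'\text{ on $[\gamma,\gamma']$ for every old cell}\}.
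\]
Then (S3) holds.

To check (S2), let $x\in O'$ and fix an old cell $I$. For $t\notin[\alpha,\beta)$ we have $x^\sigma(t)\notin Y_I$. For $t\in[\alpha,\gamma')$ we have $\sigma(t)\in[\gamma,\gamma']$, so $x^\sigma(t)$ is at distance less than $r/2$ from the set $X_i$ of the piece containing $t$. For $t\in[\gamma',\beta)$, the old conditions (S3) and (S4) give $x^\sigma(t)>\hz(\rho(\gamma'))+\delta$, which is beyond all new windows in $Y_I$. This proves (S2).

By Step 5 and (F3), for small $s>0$ the penalty $\Lambda_1=\Lambda_0+sq\psi$ is such that all minimizers of $J_{W+\Lambda_1}$ lie in $O'$, and $\min J_{W+\Lambda_1}<\min J_W+\eta$. Each coefficient $C$ of $\Lambda_1$ is constant on each fast $X_i^r$. Take smooth functions $0\le C_k\uparrow C$, and a smooth cutoff $\chi$ that equals $1$ on the new windows and is supported in the interiors of the fast $X_i^r$. The functions $\chi\min\{C,k\}+(1-\chi)C_k$ are smooth, constant on each new window, and increase to $C$. By (F2), for large $k$ they are the coefficients of a penalty $\Lambda$ with all the required properties.
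\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
A stage of level $2$ is given by $W_2=0$, the single cell $[a,b]$ with window $\R$, $\zeta(t)=2t$, $\delta=(b-a)/21$ and $O_2=\{x:\max|x-\zeta|<\delta\}$. Apply Lemma~\ref{lem:step} repeatedly. At level $N$, choose by (F1) a number $\varepsilon_N\in(0,1]$ with $\{J_{W_N}\le\min J_{W_N}+\varepsilon_N\}\subset O_N$, and use $\eta=2^{-N}\min_{k\le N}\varepsilon_k$.

Since $W_{N+1}=W_N$ for $v\le N-3$, the increasing limit $W$ is smooth, and $W,W_v,W_{vv}\ge0$. By (F2), $\min J_W\le\min J_{W_N}+\varepsilon_N$ for every $N$. Hence minimizers exist, and each minimizer $\tx$ lies in every $O_N$. Theorem~\ref{thm:main} applies to $\tx$, with $H$ the identity and $K=(0,\infty)$.

Each point of $E$ lies in a cell of level $N$, on which the mean slope of $\tx$ exceeds $N-1/2$. The lengths of these cells tend to zero. So $E\subset S$, and $p\ge\theta'(u)$ is unbounded near each point of $E$.

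Suppose that $t_0\in S\setminus E$. By Theorem~\ref{thm:aut}, $t_0\in\T^*$, so $t_0$ has a neighborhood $[\alpha,\beta]$, $\alpha<\beta$, disjoint from $E$. For some $N$ this neighborhood meets no cell of level $N$. Since $O_N$ is open, (S2) shows that for $t\in[\alpha,\beta)$ all $y$ within a fixed distance of $\tx^\sigma(t)$ lie outside the windows of level $N$. For such $y$ we have $W=W_N$, and so $|W_y|\le C(1+|v|)$.

Choose $R\ge1$ so that $G=\{t\in[\alpha,\beta):|u|\le R\}$ has positive measure, and let $B_k=\{t\in[\alpha,\beta):|u|>k\}$. For large $k$, Lemma~\ref{lem:trunc} applies with $\phi\le C(1+|u|)$. It gives \eqref{comp} with a constant independent of $k$. By Lemma~\ref{lem:comp}, $|B_k|=0$ for large $k$, which contradicts $t_0\in S$. Thus $S=E$.
\end{proof}

\begin{example}
On the quantum time scale $\T=\{q^k:k\ge0\}\cup\{0\}$, $0<q<1$, we have $\T^*=\{0\}$. So there is a smooth, strictly convex, autonomous problem that has global minimizers, none of which belongs to $C^1_{rd}$. If $\T$ is the Cantor ternary set, then $\T^*$ omits only countably many points of $\T$ and contains perfect sets. Each of these is the singular set of an autonomous problem. In both cases the minimizers are outside the scope of \cite[Theorem~3.2]{MT}, while Theorem~\ref{thm:main} gives the Euler-Lagrange equation at every right-scattered point.
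\end{example}

\end{document}
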